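\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On dimension-free converse theorems for annular short-time stability of sector-bounded Persidskii systems with a symmetric linear part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a test of annular short-time stability by linear matrix inequalities is necessary, up to a loss that depends neither on the state dimension, nor on the number of nonlinearities, nor on the weights. The systems are of generalized Persidskii type, their nonlinearities range over finite sectors containing the zero gain, and their linear part $A_0$ is symmetric or satisfies $T\|A_0\|\le\ln R$. Here $T$ is the horizon, and $R\ge e$ bounds the factor by which the norm of the state may grow or shrink. If the property holds for all constant linear gains in the sector, the test certifies the factor $\exp\exp(CR^2)$, with $C$ an absolute constant. Two exponentials are needed here. If the property holds for all time-varying nonlinearities in the sector, the test certifies $\exp(C\ln^4R)$, and it certifies $R^C$ if, in addition, the sector is symmetric and $A_0$ is a multiple of the identity. The first two bounds have no analogue when the inner radius is dropped. The results are applied to vanishing and exploding sensitivities in recurrent neural networks.
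\end{abstract}

\section{Introduction}

Short-time stability requires the trajectories of a system to respect prescribed bounds on a finite interval \cite{Dorato}. Its annular version (ASTS), studied for linear systems in \cite{Amato}, bounds the norm of the state from below as well as from above. Mei, Efimov and Ushirobira \cite{MEU} gave sufficient conditions for ASTS of generalized Persidskii systems, a class that contains continuous-time recurrent neural networks. Their conditions are linear matrix inequalities (LMIs) that limit the growth of one Lyapunov function and the decay of another. They argue that such conditions are not restrictive, but do not bound what is lost. If a large network is ASTS, must a small LMI certify some annulus of comparable size?

The known converse results do not answer this question. Converse Lyapunov theorems produce functions of unbounded complexity \cite{MP,JP}. For switched systems in discrete time, quadratic functions may lose a factor of order $\sqrt n$ in dimension $n$ \cite{AS,BNT}. The matrix cube theorem \cite{BN} is dimension-free, but it compares an LMI with the best quadratic function, not with the trajectories. The scaled small-gain test is exact when the nonlinearities are replaced by arbitrary operators with memory \cite{MT,Shamma}, whereas for constant gains its conservatism is unbounded \cite{Treil}; see also \cite{Meg,Rump} on the circle criterion. Even dynamic multipliers can fail on stable Lur'e systems \cite{Khar}.

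In this work we show that the inner radius makes a dimension-free converse possible. Consider finite sectors that contain the zero gain, and let the linear part be symmetric, as in Hopfield networks. Suppose that the norm of the state changes by a factor of at most $R\ge e$, in either direction. Then a single quadratic function, found from an LMI, certifies the factor
\begin{itemize}
\item $\exp\exp(CR^2)$, if the hypothesis holds for all constant linear gains in the sector, and in particular if it holds for all time-invariant nonlinearities (Theorem~\ref{t1});
\item $\exp(C\ln^4R)$, if it holds for all time-varying nonlinearities in the sector (Theorem~\ref{t2});
\item $R^C$, if moreover the sector is symmetric and the linear part is a multiple of the identity (Theorem~\ref{t3}).
\end{itemize}
The constant $C$ is absolute, and the weight matrices are arbitrary. The first statement is a positive result of Aizerman type: bounds for the linear systems in the sector imply dimension-free bounds for all the nonlinear ones. An example shows that both exponentials are needed. The proof of the third statement also shows that, for uniformly damped networks with time-varying nonlinearities in a symmetric sector, the multivariable circle criterion is conservative by at most an absolute factor. To our knowledge, none of these bounds was known.

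Several classical ideas are used. The principle that two-sided bounds yield an invariant Euclidean norm goes back to Sz.-Nagy \cite{Nagy}, but his averaging argument does not apply to a family of noncommuting flows. We pass from an arbitrary norm to a quadratic one by Grothendieck's inequality, in the spirit of \cite{JJ}. The proof of Theorem~\ref{t1} builds a long sequence of vectors that cannot exist in a Euclidean space, for the reason found in \cite{James,KP}. Theorems~\ref{t2} and~\ref{t3} rest on a quantitative form of parametric resonance. It serves as a real substitute for the Bohnenblust--Karlin inequality \cite{BK}, which bounds the norm of an operator by its numerical radius in complex spaces. In real spaces that inequality fails in general, although it holds for a single operator of rank one \cite{CMM}.

Section~\ref{s2} recalls the stability notion and two inequalities. Section~\ref{s3} describes the systems and the LMI. The converse theorems are stated in Section~\ref{s4} and applied to recurrent networks in Section~\ref{s5}. The longer proofs are in the Appendix.

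\section*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $\|x\|_P^2=x^\top Px$. A vector norm and the matrix norm it induces share the same symbol.
\item $\D^N_+$ is the set of diagonal $N\times N$ matrices with nonnegative entries, and $\D_1^N$ is the set of those with entries in $[-1,1]$.
\item $\rho(A)$ is the spectral radius of $A$. For $P>0$, $\cond P=\lambda_{\max}(P)/\lambda_{\min}(P)$.
\item $\overline{p,q}=\{p,\dots,q\}$.
\item $C$ and $c$ are positive absolute constants whose values may change from line to line.
\end{itemize}

\section{Preliminaries}\label{s2}

Consider a system $\dot x=\mathcal F(t,x,u)$ with state $x\in\R^n$ and a measurable input $u$. Let $T>0$, $\gamma\ge0$ and $0<\delta_1\le\epsilon_1<\epsilon_2\le\delta_2$.

\begin{defn}[\cite{Amato,MEU}]
The system is ASTS with respect to $([0,T],\epsilon_1,\epsilon_2,\gamma,\delta_1,\delta_2)$ if every solution with $\epsilon_1\le\|x(0)\|\le\epsilon_2$ and $\|u(t)\|\le\gamma$ almost everywhere satisfies $\delta_1\le\|x(t)\|\le\delta_2$ for all $t\in[0,T]$.
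\end{defn}

A norm on $\R^N$ is a \emph{lattice norm} if it is a nondecreasing function of the absolute values of the coordinates. The Euclidean norm is one. Krivine's form of Grothendieck's inequality \cite[Theorem 1.f.14]{LT} states that, for a linear map $U$ between spaces with lattice norms $\|\cdot\|_X$, $\|\cdot\|_Y$ and any finite family of vectors $x_j$,
\begin{equation}\label{kriv}
\Big\|\Big(\sum_j|Ux_j|^2\Big)^{1/2}\Big\|_Y\le2\,\|U\|_{X\to Y}\,\Big\|\Big(\sum_j|x_j|^2\Big)^{1/2}\Big\|_X .
\end{equation}
Squares and roots are taken coordinatewise, and $2$ is an upper bound for Grothendieck's constant.

We also need Markov's inequality: a polynomial $p$ of degree at most $d$ satisfies $|p'(0)|\le2d^2t_0^{-1}\max_{[0,t_0]}|p|$. By duality it holds for polynomials with values in any normed space.

\section{Problem Statement}\label{s3}

After stacking its nonlinear blocks, a generalized Persidskii system takes the form
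\begin{equation}\label{sys}
\dot x(t)=A_0x(t)+BF(t,Hx(t))+u(t),\qquad t\in[0,T],
\end{equation}
where $A_0\in\R^{n\times n}$, $B\in\R^{n\times N}$, $H\in\R^{N\times n}$ and $F(t,z)=[f_1(t,z_1)\ \dots\ f_N(t,z_N)]^\top$. Each $f_i$ is measurable in $t$ and continuous in $z_i$. Zero columns of $B$ are discarded.

\begin{assum}\label{a1}
A matrix $S=\diag(s_1,\dots,s_N)\in\D_1^N$ is given, and $|f_i(t,\nu)-s_i\nu|\le|\nu|$ for all $t$, $\nu$ and $i\in\overline{1,N}$.
\end{assum}

Such $F$ will be called \emph{admissible}. Rescaling the columns of $B$ brings any finite sectors containing the zero gain to this form. The case $S=I$ corresponds to the sign condition of \cite{MEU} together with a linear growth bound, and $S=0$ is the symmetric sector.

A \emph{gain} is a measurable function $D:\R\to S+\D^N_1$. We write $\Phi_D(t,s)$ for the transition matrix of $\dot x=(A_0+BD(t)H)x$, and put $A_c=A_0+BSH$.

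\begin{defn}
A \emph{certificate} consists of $P=P^\top>0$, $\Upsilon\in\D_+^N$ and $\beta>0$ such that, for both signs,
\begin{equation}\label{lmi}
\begin{bmatrix}\pm(A_c^\top P+PA_c)-2\beta P+H^\top\Upsilon H&PB\\ B^\top P&-\Upsilon\end{bmatrix}\le0 .
\end{equation}
Its \emph{ratio} is $\widehat R=e^{\beta T}\sqrt{\cond P}$.
\end{defn}

For a fixed $\beta$ and a fixed bound on $\cond P$, this is an LMI in $n(n+1)/2+N$ unknowns. It follows the scheme of \cite{MEU} with two differences. Both Lyapunov functions are equal to $x^\top Px$, without integral terms, and the multiplier $\Upsilon$ uses the finite width of the sector.

\begin{prop}\label{p1}
Let a certificate with ratio $\widehat R$ exist. Then, for every admissible $F$ and every input bounded by $\gamma$, the solutions of \eqref{sys} satisfy
\begin{equation}\label{est}
\widehat R^{-1}\|x(0)\|-\gamma T\le\|x(t)\|\le\widehat R\,(\|x(0)\|+\gamma T),\qquad t\in[0,T].
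\end{equation}
Moreover, $T\rho(BH)\le2\ln\widehat R$.
\end{prop}

\begin{proof}
Evaluate \eqref{lmi} at $(x,\pm(D-S)Hx)$. This gives $|x^\top P(A_0+BDH)x|\le\beta\|x\|_P^2$, so $\|\Phi_D(t,s)\|\le\widehat R$ for all $s,t\in[0,T]$. Along a solution of \eqref{sys} we have $F(t,Hx)=D(t)Hx$ for some gain. Variation of constants, forward and backward in time, gives \eqref{est}.

The average of the two inequalities \eqref{lmi} yields $H^\top\Upsilon H\le2\beta P$ and, evaluated at $(Bw/2\beta,w)$, also $B^\top PB\le2\beta\Upsilon$. Hence $\rho(BH)\le\|BH\|_P\le2\beta$.
\end{proof}

Thus a certificate proves ASTS for every annulus compatible with \eqref{est}. Our problem is the converse: to deduce from ASTS a certificate whose ratio depends only on the radii.

\begin{assum}\label{a2}
$R\ge\max\{e,\ \delta_2/\epsilon_2,\ \epsilon_1/\delta_1\}$, and either $A_0=A_0^\top$ or $T\|A_0\|\le\ln R$.
\end{assum}

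Suppose that \eqref{sys} is ASTS for $F(t,z)=D(t)z$. Taking $u=0$ and initial states of norm $\epsilon_2$ and $\epsilon_1$, we get
\begin{equation}\label{two}
\|\Phi_D(t,0)\|\le R,\qquad\|\Phi_D(t,0)^{-1}\|\le R,\qquad t\in[0,T].
\end{equation}
For $D=0$ and a symmetric $A_0$, this means $T\|A_0\|\le\ln R$. So the last inequality holds in all three theorems below.

\section{Stability conditions}\label{s4}

In this section ASTS is understood with respect to $([0,T],\epsilon_1,\epsilon_2,\gamma,\delta_1,\delta_2)$, for some $\gamma\ge0$. The first result asks for this property only for linear time-invariant systems.

\begin{thm}\label{t1}
Let Assumption~\ref{a2} hold, and let \eqref{sys} be ASTS for $F(t,z)=Dz$ with every constant $D\in S+\D^N_1$. Then
\[
T\|B\Delta H\|\le\exp(CR^2)\qquad\text{for all }\Delta\in\D_1^N,
\]
and there is a certificate with ratio $\widehat R\le\exp\exp(CR^2)$.
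\end{thm}

A single linear system can keep the norm of its state constant while moving arbitrarily fast, since it may be a rotation. The theorem says that a whole sector of systems cannot do this, even approximately and in high dimension, once one of its members is slow. Together with Proposition~\ref{p1}, it gives the following statement of Aizerman type.

\begin{cor}
Under the hypotheses of Theorem~\ref{t1}, the estimate \eqref{est} holds with $\widehat R=\exp\exp(CR^2)$ for all admissible $F$, including the nonlinear and time-varying ones.
\end{cor}

Neither exponential can be removed from the theorem or from the corollary.

\begin{prop}\label{p2}
For arbitrarily large $R$ there is a system \eqref{sys} with $A_0=0$, $S=I$ and $T=1$ such that \eqref{two} holds for all constant gains, while
\[
\sup_{D}\ \max_{t\in[0,1]}\ \max\{\|\Phi_D(t,0)\|,\|\Phi_D(t,0)^{-1}\|\}\ge\exp\exp(c\sqrt R),
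\]
the supremum being over all gains. In particular, every certificate has ratio at least $\exp\exp(c\sqrt R)$.
\end{prop}

The loss is much smaller when ASTS is known for the whole class to which a certificate applies.

\begin{thm}\label{t2}
Let Assumption~\ref{a2} hold, and let \eqref{sys} be ASTS for every admissible $F$. Then there is a certificate with ratio $\widehat R\le\exp(C\ln^4R)$.
\end{thm}

Consequently, no method valid for all admissible $F$ can improve on \eqref{lmi} by more than a quasi-polynomial. This covers polynomial, piecewise linear and time-dependent Lyapunov functions, and tests in non-Euclidean norms such as those of \cite{PDB}. For a symmetric sector and uniform damping the loss is polynomial.

\begin{thm}\label{t3}
Under the hypotheses of Theorem~\ref{t2}, let $S=0$ and let $A_0$ be a multiple of the identity. Then there is a certificate with ratio $\widehat R\le R^C$.
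\end{thm}

In the last case the sector is invariant under a change of sign, so an upper bound on the solutions already implies a lower one. The argument therefore applies to the classical absolute stability problem.

\begin{cor}\label{c2}
Let $A_0=-I$ and $S=0$. If $\|\Phi_D(t,0)\|$ is bounded uniformly in $t\ge0$ and in the gain $D$, then there are $P>0$ and $\Upsilon\in\D^N_+$ with
\[
\begin{bmatrix}-P+H^\top\Upsilon H&PB/C\\ B^\top P/C&-\Upsilon\end{bmatrix}\le0 .
\]
That is, the circle criterion with diagonal multipliers proves exponential stability for the sector narrowed by the absolute factor $C$.
\end{cor}

\section{Application to Recurrent Neural Networks}\label{s5}

Consider the network
\begin{equation}\label{rnn}
\dot\chi(t)=A\chi(t)+W_0\,g(W_1\chi(t)+b(t))+u(t),
\end{equation}
where $A\in\R^{n\times n}$ is symmetric, $W_0\in\R^{n\times N}$ and $W_1\in\R^{N\times n}$ are arbitrary, and $(u,b)$ is an essentially bounded input. The activation $g$ acts componentwise. Each component is continuously differentiable with $\inf g_i'=0$ and $\sup g_i'=1$, as is the case for $\tanh$.

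We say that the network has \emph{distortion at most $R$} on a class of inputs if any two solutions driven by the same input from the class satisfy
\[
R^{-1}\|\chi(0)-\tilde\chi(0)\|\le\|\chi(t)-\tilde\chi(t)\|\le R\,\|\chi(0)-\tilde\chi(0)\|,\qquad t\in[0,T].
\]
This is the annular property for the difference of two solutions. It says that sensitivities to the initial state neither vanish nor explode, a basic concern in training \cite{BSF}. Here the activation is fixed, and the inputs take over the role of the uncertainty.

\begin{thm}\label{t4}
Consider \eqref{lmi} with $A_0=A$, $B=W_0/2$, $H=W_1$, $S=I$, and let $R\ge e$.
\begin{enumerate}
\item A certificate with ratio $\widehat R$ implies distortion at most $\widehat R$ on all inputs.
\item Distortion at most $R$ on all inputs implies a certificate with $\widehat R\le\exp(C\ln^4R)$. In particular, $T\rho(W_0W_1)\le C\ln^4R$.
\item Distortion at most $R$ on all constant inputs implies a certificate with $\widehat R\le\exp\exp(CR^2)$.
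\end{enumerate}
If $W_1$ has full row rank, inputs with $b=0$ suffice in the last two statements.
\end{thm}

\begin{proof}
By the mean value theorem, the difference of two solutions obeys $\dot x=(A_0+BD(t)H)x$ for some gain. This gives the first statement.

Any continuously differentiable curve $z(t)\in\R^N$ is the argument of $g$ along some solution: take $\chi=0$, $b=z$ and $u=-W_0g(z)$. If $W_1$ has a right inverse $W_1^+$, take instead $b=0$ and $\chi=W_1^+z$, and define $u$ by \eqref{rnn}. In both cases the input is constant when $z$ is. The variational equation has the gain $2\diag g'(z(t))$, so a distortion bound implies \eqref{two} for this gain.

The range of each $g_i'$ contains $(0,1)$. Hence these gains are dense in $L^1(0,T)$ among all gains, and the constant ones are dense among constant gains. Transition matrices depend continuously on the gain in $L^1$. It remains to apply Theorems~\ref{t2} and~\ref{t1}, whose proofs use ASTS only through \eqref{two}, and then Proposition~\ref{p1}.
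\end{proof}

Skew-symmetric recurrent weights have been proposed as a remedy for vanishing and exploding gradients \cite{CCHC}. For \eqref{rnn} with $W_1=I$ and $W_0$ skew-symmetric or orthogonal, we have $\rho(W_0)=\|W_0\|$. Every distortion bound $R\ge e$ valid on all inputs is then at least $\exp(c\,(T\|W_0\|)^{1/4})$, whatever the width of the network.

\subsection{Examples}

Two systems with two states and gains in $[0,1]$ show the role of the hypotheses. In both, $k>0$ is a large parameter.

\begin{exmp}[The inner radius is needed]
Let
\[
\dot x_1=-kf_1(t,x_1)-kf_2(t,x_1-x_2),\qquad\dot x_2=0 .
\]
The function $\max\{|x_1|,|x_2|\}$ does not increase, so $\|x(t)\|\le\sqrt2\|x(0)\|$ for every $k$. Suppose that $V=x^\top Px$ satisfies only the upper inequality $\dot V\le2\beta V$, and write $(Px)_1=P_{11}(x_1-\sigma x_2)$. If $\sigma\ge1/2$, take $x=(1/4,1)$ and the gains $(1,0)$. Otherwise take $x=(3/4,1)$ and the gains $(0,1)$. In both cases $\dot V\ge kP_{11}/8$ and $V\le2\lambda_{\max}(P)$, so $\beta\cond P\ge k/32$. The certified outer ratio $e^{\beta T}\sqrt{\cond P}$ is therefore at least $\sqrt{kT}/4$. Thus Theorems~\ref{t1} and~\ref{t2} have no one-sided analogue.
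\end{exmp}

\begin{exmp}[Theorem~\ref{t1} needs a restriction on $A_0$]
Let $\dot x_1=kx_2$, $\dot x_2=-kx_1-kf(t,x_1)$. A constant gain $d$ conserves $(1+d)x_1^2+x_2^2$, so \eqref{two} holds with $\sqrt2$ in place of $R$. Now use the gain $1$ when $x_1x_2<0$ and the gain $0$ otherwise. Each half-turn takes time at most $\pi/k$ and multiplies the amplitude by $\sqrt2$. Every certificate has a ratio at least exponential in $k$.
\end{exmp}

\section{Conclusion}

For generalized Persidskii systems with a symmetric linear part and finite sectors containing zero, annular short-time stability over the sector forces a quadratic LMI certificate, with a loss that depends only on the radii. The loss is doubly exponential when only constant gains are tested, and at most quasi-polynomial when time-varying ones are. The absolute constants given by the proofs are large. We do not know whether the polynomial bound of Theorem~\ref{t3} holds for one-sided sectors, or what the exact loss is when ASTS is assumed for all time-invariant nonlinearities.

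\section*{Appendix A. From a norm to a certificate}

\begin{lem}\label{l1}
Let $\|\cdot\|_*$ be a norm with $\|x\|\le\|x\|_*\le\mu\|x\|$, and let $\kappa>0$. Suppose that $\|A_c\|_*\le\kappa$ and $\|B\Delta H\|_*\le\kappa$ for all $\Delta\in\D_1^N$. Then there is a certificate with $\beta=10\kappa$ and $I\le P\le16\mu^2I$. Its ratio is at most $4\mu e^{10\kappa T}$.
\end{lem}

\begin{proof}
Dividing $A_c$, $B$, $\beta$ and $\Upsilon$ by $\kappa$, we may assume $\kappa=1$. Put $\theta=1/5$. We claim that there are a symmetric $P$ and a diagonal $\Upsilon$ with
\begin{equation}\label{prim}
P-\theta^2(A_c^\top PA_c+H^\top\Upsilon H)>I,\qquad\Upsilon>B^\top PB,\qquad P<16\mu^2I,\qquad\Upsilon>0 .
\end{equation}
If not, separating an affine space from the open cone of positive definite matrices gives positive semidefinite multipliers $X,W,X_0,Y$ for these four inequalities. They are not all zero, $Y$ is diagonal, and
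\begin{equation}\label{dual}
X=\theta^2A_cXA_c^\top+BWB^\top+X_0,\qquad W_{ii}+Y_{ii}=\theta^2(HXH^\top)_{ii},\qquad\tr X\ge16\mu^2\tr X_0 .
\end{equation}
Since $\rho(A_c)\le1$, the first equation gives
\[
X=\sum_{k\ge0}\theta^{2k}A_c^k(X_0+BWB^\top)(A_c^k)^\top .
\]

Equip $\R^n$ with the Euclidean norm and $\R^N$ with the lattice norm $\|w\|_{\mathcal L}=\max_{\Delta\in\D_1^N}\|B\Delta w\|_*$. Then $\|Bw\|_*\le\|w\|_{\mathcal L}$ and $\|Hx\|_{\mathcal L}\le\|x\|_*$. As maps between these two lattices, $A_c^k$ and $HA_c^k$ therefore have norm at most $\mu$, while $A_c^kB$ and $HA_c^kB$ have norm at most $1$.

For a positive semidefinite matrix $Q$ on either space, let $[Q]$ be the norm of the vector $(\sqrt{Q_{ii}})_i$. On $\R^n$ this is $\sqrt{\tr Q}$. The function $[\cdot]$ is subadditive. Writing $Q=\sum_jx_jx_j^\top$, we get $[UQU^\top]\le2\|U\|[Q]$ from \eqref{kriv}. Hence
\[
[W]\le\theta[HXH^\top]\le\theta\sum_{k\ge0}\theta^k\big(2\mu[X_0]+2[W]\big)=\tfrac12\big(\mu[X_0]+[W]\big),
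\]
so $[W]\le\mu[X_0]$. For maps between Euclidean spaces the factor $2$ is not needed, and so
\[
[X]\le\sum_{k\ge0}\theta^k\big(\mu[X_0]+2[W]\big)\le\tfrac{15}4\mu[X_0].
\]
But $[X]\ge4\mu[X_0]$ by \eqref{dual}. Thus $X_0=X=0$, and then $W=Y=0$, a contradiction. This proves \eqref{prim}.

The first inequality in \eqref{prim} and $\rho(\theta A_c)<1$ give $P>I$. With $z=Hx$, they also give $\|A_cx\|_P\le5\|x\|_P$ and $z^\top\Upsilon z\le25\|x\|_P^2$. The second inequality gives $2x^\top PBw\le5\|x\|_P^2+\frac15w^\top\Upsilon w$. Therefore
\[
\pm2x^\top PA_cx+2x^\top PBw+\tfrac15(z^\top\Upsilon z-w^\top\Upsilon w)\le20\|x\|_P^2,
\]
which is \eqref{lmi} for $P$, $\Upsilon/5$ and $\beta=10$.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{t1}}

\begin{lem}\label{l2}
Let $b_i,h_i\in\R^n$, $E_d=\sum_{i=1}^Nd_ib_ih_i^\top$ and $\mu\ge1$. Suppose that
\begin{equation}\label{res}
\|x\|\le\mu\|x\pm E_dx\|
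\end{equation}
for all $x$, all $d\in[0,1]^N$ and both signs. Then $K:=\max_{d\in[0,1]^N}\|E_d\|\le24\mu e^{56\mu^2}$.
\end{lem}

\begin{proof}
Put $L=\lfloor K/(24\mu)\rfloor$. We may assume $L\ge1$. Choose unit vectors $x_0,y$ with $y^\top E_dx_0=K$ for some $d$, and let $I_1=\{i:(y^\top b_i)(h_i^\top x_0)>0\}$. Multiplying $b_i$ and dividing $h_i$ by the same number does not change $E_d$. So we may assume $h_i^\top x_0=1$ and $y^\top b_i>0$ for $i\in I_1$. For $J\subset I_1$ put $m(J)=\sum_{i\in J}y^\top b_i$. Then $m(I_1)\ge K$.

\emph{Step 1: a decreasing sequence of index sets.} Let $\sat$ be the projection of $\R$ onto $[0,1/2]$. Given $I_j\subset I_1$, Brouwer's theorem provides $w^j\in[0,1/2]^{I_j}$ such that
\[
w_i^j=\sat(1+h_i^\top v_j)\quad(i\in I_j),\qquad\text{where }v_j=\sum_{i\in I_j}w^j_ib_i .
\]
For $x=x_0+v_j$ we have $w_i^j=\sat(h_i^\top x)=d_ih_i^\top x$ with $d_i\in[0,1]$. Setting $d_i=0$ outside $I_j$, we get $x-E_dx=x_0$. By \eqref{res}, $\|x\|\le\mu$, and so $\|v_j\|\le2\mu$. Define
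\[
I_{j+1}=\{i\in I_j:\ h_i^\top v_j\le-1/2\}.
\]
On $I_j\setminus I_{j+1}$ we have $w_i^j=1/2$. Hence $m(I_j\setminus I_{j+1})\le2y^\top v_j\le4\mu$, and $m(I_j)\ge K/2$ for all $j\le3L$.

\emph{Step 2: past and future averages are far apart.} Let $\Lambda=\sum_{k=1}^L1/k$. For $j\in\overline{L+1,2L}$ put
\[
v_j^\pm=\frac1\Lambda\sum_{k=1}^L\frac{v_{j\pm k}}k .
\]
Since the sets decrease, $h_i^\top v_j^-\le-1/2$ for every $i\in I_j$. For the same reason, $v_j^+$ is a combination of the vectors $b_i$, $i\in I_j$, with coefficients in $[0,1/2]$. Consequently $v_j^+=-E_dv_j^-$ for some $d\in[0,1]^N$, and \eqref{res} gives $\|v_j^-\|\le\mu\|v_j^--v_j^+\|$.

On the other hand, if $d$ is the indicator of $I_j$, then $K\|v_j^-\|\ge-y^\top E_dv_j^-\ge m(I_j)/2\ge K/4$. Thus
\begin{equation}\label{far}
\|v_j^+-v_j^-\|\ge\frac1{4\mu},\qquad j\in\overline{L+1,2L}.
\end{equation}

\emph{Step 3: the sequence cannot be long.} Extend $v_1,\dots,v_{3L}$ by zero to all integer indices. The map $(v_j)\mapsto\big(\sum_{k=1}^L(v_{j+k}-v_{j-k})/k\big)$ is a convolution whose symbol has modulus $2|\sum_{k=1}^L\sin(k\phi)/k|$. This is at most $4$, by the classical bound $\int_0^\pi\frac{\sin t}t\,dt<2$ on these partial sums. By Parseval's identity,
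\[
\Lambda^2\sum_{j=L+1}^{2L}\|v_j^+-v_j^-\|^2\le16\cdot3L\cdot4\mu^2 .
\]
Together with \eqref{far}, this gives $\Lambda\le56\mu^2$. Since $\Lambda\ge\ln(L+1)\ge\ln(K/(24\mu))$, the lemma follows.
\end{proof}

To prove the theorem, put $\omega=(\ln R)/T$, so that $\|A_0\|\le\omega$. For a constant gain $D$, iterating \eqref{two} gives $\|e^{t(A_0+BDH)}\|\le Re^{\omega|t|}$ for all real $t$. By the Laplace transform, $\|(\lambda I-A_0-BDH)^{-1}\|\le2R/|\lambda|$ for real $\lambda$ with $|\lambda|\ge2\omega$. For $\lambda=\pm4R\omega$ we obtain
\[
\|(\lambda I-BDH)x\|\ge2\omega\|x\|-\|A_0x\|\ge\omega\|x\| .
\]
Each sector $[s_i-1,s_i+1]$ contains $[0,1]$ or $[-1,0]$. Let $b_i$ be the $i$th column of $B/(4R\omega)$, with its sign changed if only the second inclusion holds, and let $h_i^\top$ be the $i$th row of $H$. Then \eqref{res} holds with $\mu=4R$.

Every matrix $B\Delta H/(4R\omega)$ with $\Delta\in\D_1^N$ is a difference of two matrices $E_d$. Lemma~\ref{l2} therefore gives $T\|B\Delta H\|\le\exp(CR^2)$, and the same kind of bound follows for $T\|A_c\|$. Lemma~\ref{l1} with the Euclidean norm completes the proof.\qed

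\section*{Appendix C. Proofs of Theorems~\ref{t2} and~\ref{t3}}

In the next two lemmas, $\omega>0$ and $\|\cdot\|_*$ is any norm such that
\begin{equation}\label{ext}
\|\Phi_D(t,s)\|_*\le e^{\omega(t-s)}\qquad\text{for all gains $D$ and all }t\ge s .
\end{equation}
We extend it to $\mathbb C^n$ by $\|\xi\|_*=\max_\phi\|\re(e^{\mathrm i\phi}\xi)\|_*$. This does not change the norms of real matrices. Put
\[
a=\|A_0\|_*,\qquad K=\max_{\Delta\in\D_1^N}\|B\Delta H\|_*,\qquad\nu_0=16a+32(\omega K^2)^{1/3}.
\]
Let $L=A_0+BD_0H$, where $D_0$ is a constant diagonal matrix with $\|D_0-S\|\le1/2$.

The first lemma says that $L$ has no fast oscillation, even an approximate one, because a periodic gain would amplify it.

\begin{lem}\label{l3}
If $K\ge\max\{a,\omega\}$, then $\|(L-\mathrm i\nu I)\xi\|_*\ge4\omega\|\xi\|_*$ for all $\xi\in\mathbb C^n$ and all real $\nu$ with $|\nu|\ge\nu_0$.
\end{lem}

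\begin{proof}
Suppose that $\|\xi\|_*=1$ and that $\eta=(L-\mathrm i\nu I)\xi$ satisfies $\|\eta\|_*<4\omega$. By conjugation we may take $\nu\ge\nu_0$. Since $\|D_0\|\le3/2$, we have $\nu\le\|L\|_*+4\omega\le13K/2$. Put
\[
h=\frac{\nu^2}{200K^2},\qquad\alpha=\frac h2,\qquad\lambda=\alpha\nu=\frac{\nu^3}{400K^2}.
\]
Then $\alpha\le1/8$ and $\lambda\le K$. From $\nu\ge\nu_0$ we get $\alpha a\le\lambda/16$ and $\omega\le\lambda/80$.

Let $p(t)=\re(e^{\mathrm i\nu t}\xi)$ and $\tilde p(t)=\im(e^{\mathrm i\nu t}\xi)$. By the definition of $\eta$,
\begin{equation}\label{osc}
\|\dot p-Lp\|_*\le4\omega,\qquad\|BD_0H\tilde p-\nu p\|_*\le a+4\omega .
\end{equation}
Write $(H\xi)_i=m_ie^{\mathrm i\theta_i}$ with $m_i\ge0$, and let $\phi_i=\nu t+\theta_i$. Then $(Hp)_i=m_i\cos\phi_i$ and $(H\tilde p)_i=m_i\sin\phi_i$. A real vector $w$ with $|w_i|\le m_i$ for all $i$ equals $\Delta_1H\re\xi+\Delta_2H\im\xi$ for some $\Delta_1,\Delta_2\in\D^N_1$. Hence $\|Bw\|_*\le2K$ for such $w$.

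The functions
\[
\psi(\phi)=\frac{\sin\phi\cos\phi}{\cos^2\phi+h^2},\qquad q(\phi)=h\arctan\frac{\cos\phi}h
\]
satisfy $|\psi|\le1/(2h)$, $|q|\le2h$ and $\psi(\phi)\cos\phi=\sin\phi+q'(\phi)$. Define
\[
D(t)=D_0\big(I+\alpha\diag(\psi(\phi_i))\big),\qquad L(t)=A_0+BD(t)H,\qquad\zeta(t)=\frac\alpha\nu BD_0\big(m_iq(\phi_i)\big)_{i=1}^N .
\]
Since $\|D(t)-S\|\le\frac12+\frac38$, the function $D$ is a gain, and $\|L(t)\|_*\le3K$. Moreover,
\[
\|\zeta\|_*\le\frac{6\alpha hK}\nu=\frac{3\lambda}{100K}\le\frac3{100},\qquad L(t)p=Lp+\alpha BD_0H\tilde p+\dot\zeta .
\]
The periodic function $X=p+\zeta$ therefore satisfies
\[
\dot X-(L(t)-\lambda I)X=(\dot p-Lp)-\alpha(BD_0H\tilde p-\nu p)-(L(t)-\lambda I)\zeta .
\]
By \eqref{osc}, the norm of the right-hand side is at most
\[
5\omega+\alpha a+4K\|\zeta\|_*\le\frac\lambda{16}+\frac\lambda{16}+\frac\lambda8=\frac\lambda4 .
\]
By \eqref{ext}, the transition matrix of $L(t)-\lambda I$ has norm at most $e^{-(\lambda-\omega)(t-s)}$. Variation of constants from $-\infty$ gives $\|X(t)\|_*\le\lambda/(4(\lambda-\omega))<1/2$ for all $t$. This contradicts $\max_t\|p(t)\|_*=1$.
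\end{proof}

\begin{lem}\label{l4}
Let $K\ge\max\{a,\omega\}$, and let $\|e^{-tL}\|_*\le\mu e^{\omega t}$ for $t\ge0$, where $\mu\ge1$. Then $\|L^k\|_*\le\mu(10\nu_0)^k$ for all $k\ge0$.
\end{lem}

\begin{proof}
Put $r=2\nu_0$, and let $s\in\mathbb C$ with $|s|\ge r$. If $|\re s|\ge2\omega$, the Laplace transform gives $\|(sI-L)^{-1}\|_*\le2\mu/|\re s|$. Otherwise $|\im s|\ge\nu_0$, because $\nu_0\ge32\omega$, and Lemma~\ref{l3} gives $\|(sI-L)^{-1}\|_*\le1/(2\omega)$. So the spectrum of $L$ lies in the disc $|s|<r$, and on its boundary
\[
|s+r^2/s|\,\|(sI-L)^{-1}\|_*=2|\re s|\,\|(sI-L)^{-1}\|_*\le4\mu .
\]
The integral
\[
\frac1{2\pi\mathrm i}\oint_{|s|=r}s^j(s+r^2/s)(sI-L)^{-1}ds
\]
equals $L$ for $j=0$ and $L^{j+1}+r^2L^{j-1}$ for $j\ge1$. Its norm is at most $4\mu r^{j+1}$. Induction gives $\|L^k\|_*\le\mu(5r)^k$.
\end{proof}

\begin{lem}\label{l5}
Let $\ell\ge1$ and $r,\omega>0$. Suppose that, in some induced norm, $\|G^k\|_*\le e^{2\ell}r^k$ for all $k\ge0$ and $\|e^{tG}\|_*\le e^{\omega t}$ for all $t\ge0$. Then $\|G\|_*\le200(\ell r+\ell^2\omega)$.
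\end{lem}

\begin{proof}
Let $d=\lceil2\ell\rceil\le3\ell$ and $t_0=\min\{1/\omega,\ d/(e^2r)\}$. On $[0,t_0]$, the terms of degree above $d$ in the series of $e^{tG}$ have total norm at most
\[
e^{2\ell}\sum_{k>d}(ert_0/k)^k\le e^{2\ell}\sum_{k>d}e^{-k}\le1 .
\]
So the Taylor polynomial of degree $d$ is bounded there by $e+1<4$. Markov's inequality gives $\|G\|_*\le8d^2/t_0$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $\ell=\ln R$ and $\omega=\ell/T$. The class of gains is invariant under time shifts, so \eqref{two} gives $\|\Phi_D(t,s)\|\le Re^{\omega|t-s|}$ for all $t,s$. As usual for linear inclusions \cite{MP}, define
\begin{equation}\label{norm}
\|x\|_*=\sup_{D}\ \sup_{t\ge0}\ e^{-\omega t}\|\Phi_D(t,0)x\| .
\end{equation}
Then $\|x\|\le\|x\|_*\le R\|x\|$, and \eqref{ext} follows by concatenating gains.

Zero is a gain and $\|A_0^k\|_*\le R\omega^k$, so Lemma~\ref{l5} gives $a\le400\ell^2\omega$. We claim that $K\le C\ell^3\omega$. This is clear if $K<\max\{a,\omega\}$. Otherwise, let $\Delta$ attain the maximum defining $K$, and put $L_\pm=A_c\pm\frac12B\Delta H$. Lemma~\ref{l4} applies to both matrices with $\mu=R^2=e^{2\ell}$. By Lemma~\ref{l5},
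\[
K=\|L_+-L_-\|_*\le400(10\ell\nu_0+\ell^2\omega)\le C\ell^3\omega+C\ell(\omega K^2)^{1/3}.
\]
One of the last two terms is at least $K/2$, and in either case the claim follows.

Now $\|A_c\|_*\le a+K$, and Lemma~\ref{l1} applies with $\mu=R$ and $\kappa=C\ell^4/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3} and Corollary~\ref{c2}]
Consider first the auxiliary system $\dot x=BD(t)Hx$, with zero linear part and $S=0$. We claim that every norm satisfying \eqref{ext} for this system has
\begin{equation}\label{index}
K\le640^3\,\omega .
\end{equation}
We may assume $K\ge\omega$. Take $L=\frac12B\Delta H$ with $\|L\|_*=K/2$. The matrix $-L$ also comes from a gain, so Lemma~\ref{l4} applies with $\mu=1$ and $a=0$. It gives $K/2\le320(\omega K^2)^{1/3}$, which is \eqref{index}.

In Theorem~\ref{t3}, the transition matrices of the auxiliary system are $e^{-tA_0}\Phi_D(t,0)$. They are bounded by $R^2$ on $[0,T]$. Form the norm \eqref{norm} for that system with $\omega=2(\ln R)/T$; it lies between $\|\cdot\|$ and $R^2\|\cdot\|$. Since $A_c=A_0$ is a multiple of the identity, $\|A_c\|_*\le\omega$. By \eqref{index}, Lemma~\ref{l1} applies with $\mu=R^2$ and $\kappa=640^3\omega$. It gives $\widehat R\le R^C$.

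In Corollary~\ref{c2}, the norm \eqref{norm} of the auxiliary system is finite for $\omega=1$. By \eqref{index} and Lemma~\ref{l1}, the auxiliary system satisfies \eqref{lmi} with $\beta=10\cdot640^3$. Dividing that inequality by $C=2\beta$ and renaming $\Upsilon$ gives the assertion.
\end{proof}

\section*{Appendix D. Proof of Proposition~\ref{p2}}

Let $n=N=2^m-1$ with $m\ge2$, and let $Z_{ij}=\sign(i-j)$. This matrix is familiar from Rump's work on the sign-real spectral radius \cite{Rump97}. For $z\in\R^N$ put $z_0=z_{N+1}=0$ and
\[
\|z\|_V^2=\max_{0\le i_0<\dots<i_p\le N+1}\ \sum_{j=1}^p|z_{i_j}-z_{i_{j-1}}|^2 .
\]
Fix $d\in(0,1]^N$. Put $E=Z\diag(d)$ and $\|z\|_d^2=\sum_id_iz_i^2$. Since $Z$ is skew-symmetric, $e^{tE}$ preserves $\|\cdot\|_d$. We first show that
\begin{equation}\label{var}
\|e^{tE}\|_V\le Cm,\qquad|t|\le1 .
\end{equation}
Call $\sum_{i\in J}d_i$ the mass of $J$, and let $s\ge1$. If the total mass is at least $s$, cut $\overline{1,N}$ into consecutive blocks $(k_{j-1},k_j]$ with masses between $s$ and $3s$.

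\emph{(a) For every $z$ there is $w$ with $\|w\|_d\le Cs^{-1/2}\|z\|_V$ and $\|z-Ew\|_d\le Cs^{1/2}\|z\|_V$.}

If the total mass is less than $s$, take $w=0$. Otherwise choose $w$ constant on each block so that $G_k=2\sum_{i\le k}d_iw_i$ equals $z_k$ at the interior block ends and vanishes at $k=N$. The increments $\Gamma_j$ of $G$ over the blocks satisfy $\sum_j\Gamma_j^2\le\|z\|_V^2$. This gives the first bound. Since $G_N=0$, we have $(Ew)_i=(G_{i-1}+G_i)/2$. On the $j$th block, therefore, $|z_i-(Ew)_i|\le|z_i-z_{k_{j-1}}|+|\Gamma_j|$. Taking the maximum on each block, squaring and summing gives the second bound.

\emph{(b) For every $w$, $\|Ew\|_V\le C(s^{-1/2}\|Ew\|_d+s^{1/2}\|w\|_d)$.}

Let $y=Ew$, so that $y_{i+1}-y_i=d_iw_i+d_{i+1}w_{i+1}$ for $1\le i<N$. If the total mass is less than $s$, then $\|y\|_V\le4\sum_id_i|w_i|\le4s^{1/2}\|w\|_d$. Otherwise, write $y_J,w_J$ for the restrictions to a block $J$. The total variation of $y$ on $J$ is at most $2\sqrt{3s}\,\|w_J\|_d$, and $\min_J|y|\le s^{-1/2}\|y_J\|_d$. Their sum $\tau_J$ bounds $\max_J|y|$. In the definition of $\|y\|_V^2$, the increments inside $J$ contribute at most $\tau_J^2$, and each block contains an endpoint of at most two other increments. Hence $\|y\|_V^2\le5\sum_J\tau_J^2$, which proves (b).

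Let $w^k$ be given by (a) for $s=2^k$, $k\in\overline{0,m}$, so that $w^m=0$. Put $y^k=z-Ew^k$. Then $z=y^0+\sum_{k<m}E(w^k-w^{k+1})$, and
\[
e^{tE}z-z=E\int_0^te^{\tau E}y^0\,d\tau+\sum_{k<m}E\,(e^{tE}-I)(w^k-w^{k+1}).
\]
The terms on the right also equal $(e^{tE}-I)y^0$ and $(e^{tE}-I)(y^{k+1}-y^k)$. Apply (b) to them with $s=1$ and $s=2^k$, respectively. By (a) and the invariance of $\|\cdot\|_d$, each has $V$-norm at most $C\|z\|_V$. This proves \eqref{var}, and by continuity it holds for all $d\in[0,1]^N$.

Now choose an invertible matrix $Q$ such that $\|Qz\|^2=\sum|z_q-z_p|^2$, where the sum is over the dyadic subintervals $[p,q]$ of $[0,2^m]$ with integer ends. These intervals form $m+1$ partitions, and every interval with integer ends is a union of at most $2m$ nonoverlapping ones. Hence
\[
\|Qz\|^2\le(m+1)\|z\|_V^2,\qquad\|z\|_V^2\le2m\|Qz\|^2 .
\]
Take $B=QZ/2$ and $H=Q^{-1}$. By \eqref{var}, the bounds \eqref{two} hold for all constant gains with $R=Cm^2$.

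Applying $Z$ to the vector of ones shows that $\rho(Z)=\|Z\|\ge\sqrt{(N^2-1)/3}\ge N/2$. So $\rho(BH)\ge N/4$. If \eqref{two} holds for all gains with a constant $R'\ge e$, then the proof of Theorem~\ref{t2} and Proposition~\ref{p1} give $N\le C\ln^4R'$. For large $m$ this means $R'\ge\exp(c\,2^{m/4})\ge\exp\exp(c\sqrt R)$.\qed

\end{document}
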